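# Cramér's theorem and the necessity of local convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether local convexity is necessary for Cramér's theory of large deviations. Let $X$ be a separable F-space, that is, a separable complete metrizable topological vector space. We show that $X$ is locally convex if and only if every probability on $X$ is convex-tight, and if and only if every i.i.d. sequence in $\mathcal C([0,1];X)$ satisfies the weak large deviation principle. On $X$ itself we prove a dichotomy: either the weak principle holds for every law, or some law has entropy identically $-\infty$ although its empirical means converge in probability along a subsequence. If $X$ is a quasi-Banach space, a closed subspace of $L^0$ or an F-lattice, the first case occurs exactly when $X$ is locally convex.

**Résumé.** Un F-espace séparable $X$ est localement convexe si et seulement si toute probabilité sur $X$ est convexe-tendue, et si et seulement si toute suite i.i.d. dans $\mathcal C([0,1];X)$ vérifie le principe de grandes déviations faible. Lorsque $X$ est un quasi-Banach, un sous-espace fermé de $L^0$ ou un F-treillis, on peut remplacer $\mathcal C([0,1];X)$ par $X$.

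## 1 Introduction

Since Bahadur and Zabell [BaZ79], Cramér's theorem has been stated in locally convex spaces. In a separable Fréchet space, the empirical means of any i.i.d. sequence satisfy a weak large deviation principle (LDP), and the entropy $s$ is given in terms of the pressure $p$ by
$$s=-p^*.$$
Petit [Pet11] extends these results to a large class of locally convex spaces. He also shows that convex tightness of the law gives the upper bound for convex sets and determines the closure of the domain of $s$. In [Pet11, §8.1] he reviews the hypotheses and explains why the subadditive proof calls for convex neighbourhoods. We ask whether the conclusions call for them too. If all laws on a space are convex-tight, or if they all satisfy the weak LDP, must the space be locally convex?

For the formula $s=-p^*$, a positive answer follows quickly from Kalton's theorem on the Hahn–Banach extension property [Kal74]. But neither convex tightness nor the weak LDP mentions linear forms, and neither requires any integrability. The closest earlier result we know is that of Mazur and Orlicz [MaO48]: an F-space in which every compact set has bounded convex hull is locally convex. It does not settle the question, because its proof uses a countable compact set, and every probability on a countable set is convex-tight. Rademacher averages do not settle it either, since a quasi-Banach space of type 1 need not be locally convex [Kal81].

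We prove that *every* separable F-space which is not locally convex carries a compactly supported probability vanishing on all bounded closed convex sets. Thus, in the Mazur–Orlicz theorem, it is enough to control the convex hull of a part of positive measure. For the weak LDP, we give a necessary and sufficient condition on a separable F-space, involving only finitely supported laws near the origin. This condition forces local convexity in quasi-Banach spaces, in closed subspaces of $L^0$ and in F-lattices. For an arbitrary separable F-space $X$, it does so when imposed on $\mathcal C([0,1];X)$. We do not know whether imposing it on $X$ always suffices. Counterexamples in particular spaces such as $\ell^{1/2}$ are elementary. The characterizations are, to our knowledge, new.

The proof has two stages. Infinite convolutions first turn a hypothesis on all laws into a uniform property of small neighbourhoods. That property says that a convex combination of small vectors becomes small *after a slight change of its weights*. The second stage removes the change of weights. In a quasi-Banach space a geometric series does this. In a general F-space such a series of small vectors need not be small, so we apply the hypothesis at two successive scales and link them by the minimax theorem. The main tool is Lemma 5.1.1, proved by maximizing an expected logarithm. That device is borrowed from log-optimal portfolios [BeC80], and our use of the minimax theorem follows Kelley [Kel59]. For the different problem of local convexity of convex subsets of $L^0$, see [Kar14].

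## 2 Setting

### 2.1 F-spaces

Throughout, $X$ is a separable real F-space with its Borel σ-field. Its topology is given by a complete *F-norm* (see [KPR84]). This is a subadditive function $\|\cdot\|$, vanishing only at $0$, such that $\|tx\|\leqslant\|x\|$ for $|t|\leqslant1$ and $\|tx\|\to0$ as $t\to0$.

The balls $B_r=\{x\,;\,\|x\|<r\}$ are open and balanced, and $B_r+B_{r'}\subset B_{r+r'}$. In particular, the mean of $n$ points of $B_r$ lies in $B_{nr}$. A set is *bounded* if, for every $r>0$, it is contained in $tB_r$ for all large $t$. Compact sets are bounded. We write $\operatorname{aco}(A)=\operatorname{conv}(A\cup-A)$.

Three classes of spaces will appear.

- $X$ is *exponentially galbed* [Tur76] if for every $r>0$ there is $\rho>0$ such that $\sum_{k=0}^n2^{-k}B_\rho\subset B_r$ for all $n$. Quasi-Banach spaces have this property: by the Aoki–Rolewicz theorem [KPR84], they have an F-norm that is homogeneous of some degree $\alpha\in(0,1]$.
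- For a probability space $\Omega$ and a separable Banach space $(E,|\cdot|_E)$, $L^0(\Omega;E)$ is the space of $E$-valued random variables, with convergence in probability.
- $X$ is an *F-lattice* if it is a vector lattice and its F-norm can be chosen so that $|x|\leqslant|y|$ implies $\|x\|\leqslant\|y\|$.

### 2.2 Entropy and pressure

Let $\mu$ be a probability on $X$, let $(X_n)_{n\geqslant1}$ be i.i.d. with law $\mu$, and let $\mu_n$ be the law of $\overline X_n=(X_1+\dots+X_n)/n$. For any random vector $Y$, we likewise write $\overline Y_n$ for the mean of $n$ independent copies. As in [Pet11], for $x\in X$ and $\lambda$ in the topological dual $X^*$, put
$$s(x)=\inf_{r>0}\liminf_{n\to\infty}\frac1n\log\mu_n(x+B_r),$$
$$p(\lambda)=\log\mathbb E\,e^{\lambda(X_1)},\qquad p^*(x)=\sup_{\lambda\in X^*}\big(\lambda(x)-p(\lambda)\big).$$

We say that $\mu$ satisfies the *weak LDP* if
$$\limsup_{n\to\infty}\frac1n\log\mu_n(K)\leqslant\sup_Ks\tag{UB}$$
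for every compact set $K$. Any function that satisfies the large deviation lower bound on open sets is at most $s$. Hence, when (UB) fails for a compact set, no other rate function gives a weak LDP.

The law $\mu$ is *convex-tight* if there are compact convex sets $K_m$ with $\mu(K_m)\to1$. We write $\operatorname{dom}(s)=\{s>-\infty\}$, and $\operatorname{cosupp}(\mu)$ for the closed convex hull of the support of $\mu$.

We shall use the following known result. See [Pet11, Theorems 3.1.1 and 3.1.2, Proposition 4.2.2], and also [BaZ79].

**Theorem 2.2.1 (Cramér's theorem).** *On a separable locally convex F-space, every probability is convex-tight, satisfies the weak LDP, and satisfies (UB) for every closed convex set. Moreover $s=-p^*$ and $\overline{\operatorname{dom}(s)}=\operatorname{cosupp}(\mu)$.*

### 2.3 The averaging property

We say that $X$ has the *averaging property* if:

**(AV)** for every $r>0$ there are $\delta>0$ and $c\in(0,\infty)$ such that every finitely supported probability $\nu$ on $B_\delta$ satisfies
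$$\forall n\geqslant1\qquad\nu_n(B_r)\geqslant e^{-cn}.$$

In a locally convex space one can obtain $\nu_n(B_r)=1$. Property (AV) asks only for an exponential lower bound, at an arbitrary rate.

## 3 Converses to Cramér's theorem

### 3.1 Statement of the main results

**Theorem 3.1.1.** *For a separable F-space $X$, the following are equivalent:*

- *(a) $X$ is locally convex;*
- *(b) every probability on $X$ is convex-tight;*
- *(c) every compactly supported probability on $X$ gives positive mass to some bounded closed convex set;*
- *(d) $s=-p^*$ for every probability on $X$;*
- *(e) every probability on $\mathcal C([0,1];X)$, with the topology of uniform convergence, satisfies the weak LDP.*

On $X$ itself, the weak LDP either always holds or fails as badly as possible.

**Theorem 3.1.2.** *Let $X$ be a separable F-space.*

- *If $X$ satisfies (AV), every probability on $X$ satisfies the weak LDP.*
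- *Otherwise, there is a probability on $X$ for which $s\equiv-\infty$ while $\overline X_n\to0$ in probability along a subsequence. It does not satisfy the weak LDP. There is also a compactly supported probability for which $s\equiv-\infty$.*

**Theorem 3.1.3.** *Let $X$ be a separable F-space that is exponentially galbed, or a closed subspace of some $L^0(\Omega;E)$, or an F-lattice. Then each of the following is equivalent to the local convexity of $X$:*

- *every probability satisfies the weak LDP;*
- *every compactly supported probability satisfies (UB) for all closed convex sets;*
- *every compactly supported probability satisfies $\overline{\operatorname{dom}(s)}=\operatorname{cosupp}(\mu)$;*
- *every compactly supported probability satisfies $\operatorname{dom}(s)\neq\emptyset$.*

### 3.2 Examples of applications

- **Quasi-Banach spaces.** A separable quasi-Banach space is isomorphic to a Banach space if and only if all laws on it satisfy the weak LDP. The principle therefore fails for some law on each of $\ell^\alpha$, $L^\alpha[0,1]$, the Hardy space $H^\alpha$ and the Schatten class $S_\alpha$, for $0<\alpha<1$. It also fails on Ribe's space [KPR84], although the quotient of that space by a line is $\ell^1$.
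- **Spaces of random variables.** Consider a separable linear space of random variables that is closed under convergence in probability. All laws on it satisfy the weak LDP exactly when convergence in probability is, on that space, a locally convex topology.
- **Orlicz spaces.** The lattice case requires no growth condition. It covers, for instance, the space of functions on $[0,1]$ with $\int\log(1+|f|)<\infty$.

## 4 A closer look at the hypotheses

### 4.1 Arbitrary laws

**Lemma 4.1.1.** *If (AV) holds, then it holds without the words "finitely supported".*

**Proof:** Take $\delta$ and $c$ from (AV) for the radius $r/2$, and let $Y$ take values in $B_\delta$. Fix a dense sequence in $B_\delta$, and let $Y^k$ be the first point nearest to $Y$ among its first $k$ terms. For fixed $n$, $\overline{Y^k}_n\to\overline Y_n$ pointwise. Fatou's lemma gives
$$\mathbb P\big(\|\overline Y_n\|\leqslant r/2\big)\geqslant\limsup_{k\to\infty}\mathbb P\big(\overline{Y^k}_n\in B_{r/2}\big)\geqslant e^{-cn}.\qquad\square$$

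### 4.2 Local tightness and reweighting

The local counterpart of convex tightness is:

**(LT)** for all $r>0$ and $\eta\in(0,1)$ there is $\delta>0$ such that every finitely supported probability $\nu$ on $B_\delta$ gives mass at least $1-\eta$ to a finite set $I$ with $\operatorname{conv}(I)\subset B_r$.

In (LT) one may require $\operatorname{aco}(I)\subset B_r$. Indeed, apply (LT) with $\eta/2$ to the average of $\nu$ and its reflection, and replace $I$ by $I\cap(-I)$. The symmetrized measure agrees with $\nu$ on symmetric sets.

We also need a *reweighting* property:

**(RW)** for all $r>0$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all $y_1,\dots,y_m\in B_\delta$ and every probability vector $(a_j)$, some probability vector $(b_j)$ satisfies
$$\sum_j|a_j-b_j|\leqslant\varepsilon\qquad\text{and}\qquad\sum_jb_jy_j\in B_r.$$

With $r,\varepsilon,\delta$ as in (RW), applying the property to the points $\pm y_j$ gives
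$$D\subset(D\cap B_r)+\varepsilon D\qquad\text{whenever }D=\operatorname{aco}\{y_1,\dots,y_m\}\text{ with }y_j\in B_\delta.\tag{1}$$

**Proposition 4.2.1.** *Each of (LT) and (AV) implies (RW).*

**Proof:** Under (LT), take $\eta=\varepsilon/2$ and $\nu=\sum_j a_j\delta_{y_j}$. Let $b$ be $a$ conditioned on $\{j\,;\,y_j\in I\}$.

Under (AV), let $\delta_0$ and $c$ correspond to $r$. Choose an integer $k$ with $k\varepsilon^2/2>c$, and put $\delta=\delta_0/k$. Draw $kn$ independent indices with law $a$, and let $L$ be their vector of frequencies. The mean of $k$ of the points $y_j$ lies in $B_{\delta_0}$. Grouping the draws in $n$ blocks of length $k$, we get
$$\mathbb P\Big(\sum_jL_jy_j\in B_r\Big)\geqslant e^{-cn}.$$
On the other hand, $\sum_j|L_j-a_j|=2\max_J\big(L(J)-a(J)\big)$, where $J$ ranges over the subsets of $\{1,\dots,m\}$. Hoeffding's inequality gives
$$\mathbb P\Big(\sum_j|L_j-a_j|>\varepsilon\Big)\leqslant2^me^{-kn\varepsilon^2/2}.$$
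For large $n$ this is less than $e^{-cn}$, so some value of $L$ is a suitable $b$. $\square$

## 5 Questions of convexity

We shall twice use the following form of von Neumann's minimax theorem.

**(MM)** Let $\mathcal I$ be a family of subsets of a finite set $A$. If every probability on $A$ gives mass at least $\theta$ to some member of $\mathcal I$, then there is a random $I\in\mathcal I$ such that $\mathbb P(w\in I)\geqslant\theta$ for every $w\in A$.

### 5.1 A logarithmic lemma

Let $D$ be a compact set and $q$ a continuous seminorm. If $D\subset\{q\leqslant1\}+\varepsilon D$ with $\varepsilon<1$, then $\max_Dq\leqslant1/(1-\varepsilon)$. The next lemma is a version of this observation for random seminorms, with bounds in probability.

**Lemma 5.1.1.** *Let $D$ be a compact symmetric convex subset of a finite-dimensional space $F$, and let $q$ be a random seminorm on $F$. Let $L>0$, $\eta>0$ and $\varepsilon=e^{-L}/2$. Suppose that every $x\in D$ can be written*
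$$x=w+\varepsilon x'\qquad\text{with}\quad x'\in D\quad\text{and}\quad\mathbb P\big(q(w)>1\big)\leqslant\eta.$$
*Then*
$$\forall z\in D\qquad\mathbb P\big(q(z)\geqslant1/\varepsilon\big)\leqslant\eta+3/L.$$

**Proof:** We first show that, for a fixed seminorm $q$ and $x_1,x_2,x_3\in F$,
$$\frac18\int_{[-1,1]^3}\log^+q\Big(\frac{t_1x_1+t_2x_2+t_3x_3}{3}\Big)\,dt\;\geqslant\;\log^+\max_iq(x_i)-3.\tag{2}$$
We may assume that the maximum is $q(x_1)>1$. Take a linear form $\lambda$ with $|\lambda|\leqslant q$ and $\lambda(x_1)=q(x_1)$. It shows that the integrand is at least $\log\big(q(x_1)|t_1+u|/3\big)$, where $u$ does not depend on $t_1$. For every real $u$ we have $\frac12\int_{-1}^1\log|t+u|\,dt\geqslant-1$. Since $1+\log3<3$, (2) follows.

It is enough to prove the lemma for $q\,1_{\{\max_Dq\leqslant R\}}$, which satisfies the same hypothesis, and then to let $R\to\infty$. So we assume that $q\leqslant R$ on $D$. The function
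$$\varphi(x)=\mathbb E\log^+q(x)$$
is then continuous on $D$. Let $x$ be a maximizer, and write $x=w+\varepsilon x'$ as in the hypothesis. Given $z\in D$, put
$$\Delta=\log^+\max\big(q(x),q(x'),q(z)\big)-\log^+q(x)\geqslant0.$$
All the points $(t_1x+t_2x'+t_3z)/3$ belong to $D$. Taking expectations in (2) and using the maximality of $\varphi(x)$, we obtain $\mathbb E\Delta\leqslant3$.

Now suppose that $q(z)\geqslant1/\varepsilon$ and $q(w)\leqslant1$. If $q(x)\leqslant2$, then $\Delta\geqslant\log(1/\varepsilon)-\log2=L$. If $q(x)>2$, then
$$q(x')\geqslant\frac{q(x)-1}{\varepsilon}\geqslant\frac{q(x)}{2\varepsilon}=e^Lq(x),$$
and again $\Delta\geqslant L$. By Markov's inequality, this event has probability at most $3/L$. $\square$

### 5.2 From local tightness to local convexity

**Theorem 5.2.1.** *If $X$ satisfies (LT), then $X$ is locally convex.*

**Proof:** Fix $r>0$, and put $L=6$ and $\varepsilon=e^{-6}/2$. By (LT), there is $\rho>0$ such that every finitely supported probability on $B_\rho$ gives mass at least $3/4$ to a finite set $I$ with $\operatorname{aco}(I)\subset B_r$. By Proposition 4.2.1, we may take $\delta$ from (RW) for the pair $(\rho,\varepsilon/2)$. We claim that
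$$\varepsilon\operatorname{conv}(B_\delta)\subset B_r.$$
This proves the theorem, since the left side is a convex neighbourhood of $0$.

Let $y_1,\dots,y_m\in B_\delta$, let $D=\operatorname{aco}\{y_1,\dots,y_m\}$, and let $F$ be the span of $D$. Since $D$ is a compact neighbourhood of $0$ in $F$, it is covered by finitely many sets $x_i+\frac\varepsilon2D$ with $x_i\in D$. Applying (1) to each $x_i$, we find a finite set $A\subset D\cap B_\rho$ with
$$D\subset A+\varepsilon D.$$
By the choice of $\rho$ and (MM), there is a random nonempty set $I\subset A$ such that $\operatorname{aco}(I)\subset B_r$ and $\mathbb P(w\in I)\geqslant3/4$ for every $w\in A$.

Suppose that $z\in D$ and $\varepsilon z\notin B_r$. For each value of $I$, the point $\varepsilon z$ lies outside the compact symmetric convex set $\operatorname{aco}(I)$. Separation in $F$ gives a linear form $\lambda_I$ with $|\lambda_I|\leqslant1$ on $I$ and $\lambda_I(\varepsilon z)=1$. The random seminorm $q=|\lambda_I|$ satisfies $\mathbb P(q(w)>1)\leqslant1/4$ for every $w\in A$. Lemma 5.1.1 then gives the contradiction
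$$1=\mathbb P\big(q(z)\geqslant1/\varepsilon\big)\leqslant\tfrac14+\tfrac12.\qquad\square$$

### 5.3 From reweighting to local convexity

**Proposition 5.3.1.** *Suppose that $X$ satisfies (RW), and that it is exponentially galbed or a closed subspace of some $L^0(\Omega;E)$. Then $X$ is locally convex.*

**Proof:** Suppose first that $X$ is exponentially galbed. Given $r$, take $\rho$ from the definition, and $\delta$ from (RW) for $(\rho,1/2)$. Let $z\in D=\operatorname{aco}\{y_1,\dots,y_m\}$ with $y_j\in B_\delta$. Iterating (1), we get
$$z=\sum_{k<n}2^{-k}w_k+2^{-n}z_n\qquad\text{with }w_k\in B_\rho\text{ and }z_n\in D.$$
The sum lies in $B_r$, and $2^{-n}z_n\to0$ because $D$ is compact. Hence $\|z\|\leqslant r$ for every $z\in\operatorname{conv}(B_\delta)$.

Suppose now that $X\subset L^0(\Omega;E)$. The sets
$$V_{t,\eta}=\{x\in X\,;\,\mathbb P(|x|_E>t)\leqslant\eta\}$$
form a base of neighbourhoods of $0$. Given $t,\eta>0$, put $L=3/\eta$ and $\varepsilon=e^{-L}/2$. Choose $r$ with $B_r\subset V_{\varepsilon t,\eta}$, and take $\delta$ from (RW) for $(r,\varepsilon)$.

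Let $D$ be as in (1). Once representatives are chosen for a basis of its span, $q(x)=|x(\omega)|_E/(\varepsilon t)$ is a random seminorm on that span. By (1) and Lemma 5.1.1, $D\subset V_{t,2\eta}$. Hence $\operatorname{conv}(B_\delta)\subset V_{t,2\eta}$. $\square$

Call a family $(y_1,\dots,y_m)$ *monotone* if
$$\Big\|\sum_j c_jy_j\Big\|\leqslant\Big\|\sum_j c'_jy_j\Big\|\qquad\text{whenever }0\leqslant c_j\leqslant c'_j\text{ for all }j.$$

**Lemma 5.3.2.** *Suppose that $X$ satisfies (RW). For every $r>0$ there is $\delta>0$ such that every monotone family in $B_\delta$ has its convex hull in $8B_r$.*

**Proof:** Take $\rho$ from (RW) for $(r,1/6)$, and then $\delta$ from (RW) for $(\rho,1/6)$. Let $z=\sum_j a_jy_j$ be a convex combination of a monotone family in $B_\delta$. We may assume that all $a_j>0$. For $I\subset\{1,\dots,m\}$, put
$$z_I=\frac14\sum_{j\in I}a_jy_j.$$

Let $\pi$ be any probability vector. Set $a'=(a+\pi)/2$ and $y'_j=\frac{a_j}{2a'_j}\,y_j$. Since $a_j\leqslant2a'_j$, we have $y'_j\in B_\delta$. By (RW), there is a probability vector $b$ with $\sum_j|b_j-a'_j|\leqslant1/6$ and $\sum_j b_jy'_j\in B_\rho$.

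Let $I=\{j\,;\,b_j\geqslant a'_j/2\}$. For $j\in I$, the coefficient of $y_j$ in $\sum_j b_jy'_j$ is at least $a_j/4$. Monotonicity therefore gives $z_I\in B_\rho$. Moreover,
$$\tfrac14\,\pi(I^c)\leqslant\tfrac12\,a'(I^c)\leqslant\sum_j(a'_j-b_j)^+\leqslant\tfrac1{12},$$
so that $\pi(I)\geqslant2/3$.

By (MM), there is a probability vector $(\alpha_I)$, indexed by the sets $I$ with $z_I\in B_\rho$, such that $\sum_{I\ni j}\alpha_I\geqslant2/3$ for every $j$. We apply (RW) a second time, to the points $z_I$ with weights $\alpha_I$. This gives a probability vector $(\beta_I)$ with
$$\sum_I\beta_Iz_I\in B_r\qquad\text{and}\qquad\sum_{I\ni j}\beta_I\geqslant\tfrac12\quad\text{for every }j.$$
The coefficient of $y_j$ in $\sum_I\beta_Iz_I$ is at least $a_j/8$. By monotonicity, $z/8\in B_r$. $\square$

The space $\mathcal C([0,1];X)$ is a separable F-space for the F-norm $\|f\|=\max_u\|f(u)\|$.

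**Proposition 5.3.3.** *The space $X$ is locally convex in each of the following cases:*

- *$X$ is an F-lattice and satisfies (RW);*
- *$\mathcal C([0,1];X)$ satisfies (RW).*

**Proof:** Given $r$, take $\delta$ from Lemma 5.3.2, applied in the space that satisfies (RW). Let $z=\sum_j a_jy_j$ be a convex combination of points $y_1,\dots,y_m$ of $X$ with $\|y_j\|<\delta$. It suffices to show that $\|z/8\|<r$.

In the first case, the family $(|y_j|)$ is monotone and lies in $B_\delta$, and $|z|\leqslant\sum_j a_j|y_j|$.

In the second case, let $\gamma:[0,1]\to[0,1]^m$ be a continuous surjection, and put $f_j(u)=\gamma_j(u)y_j$. Then $\|f_j\|=\|y_j\|<\delta$, and for $c_j\geqslant0$,
$$\Big\|\sum_jc_jf_j\Big\|=\max_{t\in[0,1]^m}\Big\|\sum_jt_jc_jy_j\Big\|.$$
So the family $(f_j)$ is monotone, and $\|z/8\|\leqslant\|\sum_j a_jf_j/8\|<r$. $\square$

## 6 Proof of the main results

### 6.1 Weak upper bound

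**Proposition 6.1.1.** *If $X$ satisfies (AV), every probability $\mu$ on $X$ satisfies the weak LDP.*

**Proof:** We adapt the block argument of [BaZ79], with (AV) in place of convexity. Define $\overline s$ like $s$, with $\limsup$ instead of $\liminf$. It suffices to prove that $s\geqslant\overline s$. Indeed, if $K$ is compact and $\beta>\sup_K\overline s$, then $K$ is covered by finitely many balls $B$ with $\limsup_n\frac1n\log\mu_n(B)<\beta$, and (UB) follows.

Suppose that $\overline s(x)>-\alpha$, where $\alpha>0$. Fix $r>0$, and take $\delta$ and $c$ from Lemma 4.1.1. There are arbitrarily large $k$ with $\mu_k(x+B_\delta)\geqslant e^{-k\alpha}$. Fix one, and let $\nu$ be the law of $\overline X_k-x$ conditioned to lie in $B_\delta$.

For $n\geqslant k$, write $n=dk+l$ with $0\leqslant l<k$. Then
$$\overline X_n-x=\frac{dk}{n}\cdot\frac{W_1+\dots+W_d}{d}+R_n,\qquad R_n=\frac1n\sum_{i=dk+1}^n(X_i-x),$$
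where the $W_i$ are independent copies of $\overline X_k-x$. The mean of the $W_i$ lies in $B_r$ with probability at least
$$e^{-dk\alpha}\,\nu_d(B_r)\geqslant e^{-n\alpha-cn/k}.$$
The remainder $R_n$ is independent of the $W_i$. It tends to $0$ in probability, since it has fewer than $k$ terms. Therefore
$$\liminf_{n\to\infty}\frac1n\log\mu_n(x+B_{2r})\geqslant-\alpha-\frac ck.$$
Letting $k\to\infty$, and then $r\to0$, gives $s(x)\geqslant-\alpha$. $\square$

### 6.2 Laws with entropy $-\infty$

**Proposition 6.2.1.** *If $X$ does not satisfy (AV), the second conclusion of Theorem 3.1.2 holds.*

**Proof:** Choose $r>0$ such that (AV) fails for the radius $3r$. Dilations are homeomorphisms. Hence, for all $t\geqslant1$, $\delta>0$ and $c>0$, there are a finitely valued random vector $Y$ in $B_\delta$ and an integer $N\geqslant1$ with
$$\mathbb P\big(\overline Y_N\in tB_{3r}\big)<e^{-cN}.\tag{3}$$

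*Construction.* We define integers $0=N_0<n_1<N_1<n_2<\cdots$ and independent, centred, finitely valued random vectors $Z^j$. Suppose that the first $j-1$ steps are done, and put $S^{j-1}=Z^1+\dots+Z^{j-1}$, with $S^0=0$.

- By the law of large numbers in finite dimension, choose $n_j>N_{j-1}$ such that
$$\mathbb P\big(\|\overline{S^{j-1}}_{n_j}\|\geqslant1/j\big)\leqslant1/j.$$
- Choose $t_j\geqslant j$ such that $t_jB_r$ contains the convex hull of the values of $S^{j-1}$. This hull is compact.
- Apply (3) with $t=t_j$, $\delta=2^{-j}r/n_j$ and $c=j$, to obtain $Y^j$ and $N_j$. Then
$$\|\overline{Y^j}_n\|<2^{-j}r\qquad\text{for all }n\leqslant n_j.\tag{4}$$
Together with (3), this forces $N_j>n_j$.
- Let $\xi^j$ be a Bernoulli variable of parameter $\theta_j=2^{-j}e^{-jN_j}/N_j$, and put
$$Z^j=Y^j-\xi^j\,\mathbb E(Y^j)/\theta_j.$$

All the $Y^j$ and $\xi^j$ are taken independent. Almost surely, only finitely many $\xi^j$ are nonzero, and $\sum_j\|Y^j\|\leqslant r$. By completeness, $\sum_jZ^j$ converges almost surely. Let $\mu$ be the law of the sum. We realize the sequence $(X_n)$ from independent copies of the whole family $(Y^j,\xi^j)_{j\geqslant1}$.

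Let $G_j$ be the event that, in each of the first $N_j$ copies, $\xi^i=0$ for all $i\geqslant j$. Then
$$\mathbb P(G_j^c)\leqslant N_j\sum_{i\geqslant j}\theta_i\leqslant e^{-jN_j}.$$
On $G_j$, for $n\leqslant N_j$, inequality (4) for the indices $i>j$ gives
$$\overline X_n=\overline{S^{j-1}}_n+\overline{Y^j}_n+R\qquad\text{with }\|R\|\leqslant2^{-j}r.\tag{5}$$

*The times $n_j$.* By (4) and (5), we have $\|\overline X_{n_j}\|\leqslant1/j+2^{1-j}r$ with probability at least $1-1/j-e^{-jN_j}$. So $\overline X_{n_j}\to0$ in probability.

*The times $N_j$.* If $G_j$ occurs and $\overline X_{N_j}\in jB_r$, then (5) gives
$$\overline{Y^j}_{N_j}\in jB_r+t_jB_r+B_r\subset t_jB_{3r}.$$
Hence $\mu_{N_j}(jB_r)\leqslant2e^{-jN_j}$. The open sets $jB_r$ increase to $X$, so $s\equiv-\infty$.

*Failure of the weak LDP.* The sequence $(\mu_{n_j})$ converges weakly on a Polish space, so it is tight. Thus some compact set $K$ has $\mu_{n_j}(K)\geqslant1/2$ for all $j$. For this $K$, the left side of (UB) is $0$ and the right side is $-\infty$.

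*Compact support.* Repeat the construction with $Z^j=Y^j$, no longer centred, and with $n_j=N_{j-1}+1$. The argument at the times $N_j$ is unchanged, so $s\equiv-\infty$. The series now converges uniformly. Its law is therefore carried by a continuous image of a product of finite sets, which is compact. $\square$

Propositions 6.1.1 and 6.2.1 prove Theorem 3.1.2.

### 6.3 Convex tightness

**Proposition 6.3.1.** *If $X$ does not satisfy (LT), some compactly supported probability on $X$ vanishes on every bounded closed convex set.*

**Proof:** Suppose that (LT) fails for the pair $(2r,\eta)$. After dilation, we obtain independent finitely valued random vectors $Y^j$ in $B_{2^{-j}r}$ such that
$$\mathbb P(Y^j\in C')<1-\eta\qquad\text{for every convex set }C'\subset jB_{2r}.\tag{6}$$
As above, the law of $S=\sum_jY^j$ has compact support. Suppose that $C$ is bounded, closed and convex, and that the event $G=\{S\in C\}$ has positive probability.

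Let $\mathcal G_j=\sigma(Y^i\,;\,i\neq j)$. This σ-field contains $\sigma(Y^1,\dots,Y^{j-1})$, so the martingale convergence theorem gives
$$\big\|1_G-\mathbb P(G\,|\,\mathcal G_j)\big\|_{L^2}\leqslant\big\|1_G-\mathbb P(G\,|\,Y^1,\dots,Y^{j-1})\big\|_{L^2}\longrightarrow0.$$
By independence, $\mathbb P(G\,|\,\mathcal G_j)=g_j(S-Y^j)$, where $g_j(w)=\mathbb P(Y^j\in C-w)$. If $g_j\leqslant1-\eta$ everywhere, the left side above is at least $\eta\,\mathbb P(G)^{1/2}$. So, for all large $j$, there is $w_j\in X$ with
$$\mathbb P(Y^j\in C-w_j)>1-\eta.$$
The convex set $C-w_j$ then meets $B_r$, so it is contained in $B_r+(C-C)$. Since $C-C$ is bounded, this last set lies in $jB_{2r}$ for large $j$. This contradicts (6). $\square$

### 6.4 Pressure and entropy

Here we use Kalton's theorem [Kal74]: *an F-space is locally convex if every continuous linear form on a closed subspace extends to a continuous linear form on the whole space.*

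**Proposition 6.4.1.** *If $s=-p^*$ for every probability on $X$, then $X$ is locally convex.*

**Proof:** Let $M$ be a closed subspace, and let $(v_k)_{k\geqslant1}$ be dense in $M$. Let $\mu$ be the law of $\zeta v_J$, where $\zeta$ is a Cauchy variable, $J$ is independent of $\zeta$, and $\mathbb P(J=k)=2^{-k}$. Then $p(\lambda)=0$ if $\lambda$ vanishes on $M$, and $p(\lambda)=+\infty$ otherwise.

For $x\notin M$ we have $s(x)=-\infty$, hence $p^*(x)=+\infty$. So some $\lambda\in X^*$ vanishes on $M$ but not at $x$.

Now let $f$ be a nonzero continuous linear form on a closed subspace. Apply the above to $M=\ker f$ and to a point $x$ with $f(x)=1$. The form $\lambda/\lambda(x)$ extends $f$, and Kalton's theorem applies. $\square$

### 6.5 End of the proofs

**Proof of Theorem 3.1.1:** If $X$ is locally convex, so is $\mathcal C([0,1];X)$. Theorem 2.2.1 then gives (b), (d) and (e). Clearly (b) implies (c).

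Statement (c) implies (LT) by Proposition 6.3.1, hence (a) by Theorem 5.2.1. Statement (d) implies (a) by Proposition 6.4.1. Finally, (e) implies that $\mathcal C([0,1];X)$ satisfies (AV), by Theorem 3.1.2. Propositions 4.2.1 and 5.3.3 then give (a). $\square$

**Proof of Theorem 3.1.3:** Local convexity implies the four statements, by Theorem 2.2.1.

Conversely, suppose that $X$ is not locally convex. By Propositions 4.2.1, 5.3.1 and 5.3.3, $X$ does not satisfy (AV). Theorem 3.1.2 gives a law without the weak LDP, and a compactly supported law with $s\equiv-\infty$. For the latter, $\operatorname{dom}(s)$ is empty, $\operatorname{cosupp}(\mu)$ is not, and (UB) fails for the closed convex set $X$. $\square$

## 7 Complements

In the two examples below, $X=\ell^{1/2}$, with $\|x\|=\sum_i|x_i|^{1/2}$.

### 7.1 A symmetric law with compact support and no weak LDP

Let $Y$ be uniform on the $2m$ vectors $\pm\frac12\delta^2e_k$, $1\leqslant k\leqslant m$. Then $Y\in B_\delta$. With probability at least $1-N^2/m$, a sample of size $N$ uses $N$ distinct coordinates, and in that case $\|\overline Y_N\|=\delta\sqrt{N/2}$.

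Choosing first $N$ and then $m$ large, we obtain (3) with $Y$ symmetric. In Section 6.2 we then have $\mathbb E(Y^j)=0$, so $Z^j=Y^j$. On $\ell^{1/2}$, the weak LDP therefore fails for a symmetric law with compact support.

### 7.2 A convex-tight law with no weak LDP

Convex tightness of *all* laws implies the weak LDP, by Theorem 3.1.1. Convex tightness of a single law does not.

**Proposition 7.2.1.** *There is a discrete, hence convex-tight, probability on $\ell^{1/2}$ that does not satisfy the weak LDP.*

**Proof:** Set $M_1=1$. Given $M_j$, choose integers $m_j$, then $n_j\geqslant j$, then $M_{j+1}$, such that
$$\log m_j\geqslant2^{j+1}M_j+\log(j2^{j+1}),$$
$$(1+m_1+\dots+m_j)\log(n_j+1)\leqslant n_j/j,$$
$$M_{j+1}\geqslant\max\big(2n_j,\,M_j,\,(j+1)^2\big).$$
Label the unit vectors as $e_0$ and $e_{j,k}$, with $j\geqslant1$ and $1\leqslant k\leqslant m_j$. Put $v_{j,k}=e_0+e_{j,k}/j$. Let $\mu$ give mass $1/2$ to $0$, and mass $2^{-j-1}/m_j$ to each point of the block $A_j=\{M_jv_{j,k}\,;\,1\leqslant k\leqslant m_j\}$.

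The set $K=\{e_0\}\cup\{v_{j,k}\,;\,j\geqslant5\}$ is compact and contained in the open set $O=e_0+B_{1/2}$. A sample of size $M_j$ made of one point of $A_j$ and $M_j-1$ zeros has its mean in $K$ when $j\geqslant5$. Hence $\mu_{M_j}(K)\geqslant2^{-j-M_j}$, and
$$\limsup_{n\to\infty}\frac1n\log\mu_n(K)\geqslant-\log2.$$
It remains to show that $s\leqslant-1$ on $O$.

Consider a sample of size $n=n_J$ whose mean lies in $O$. The $e_0$-coordinate of the mean lies in $(3/4,5/4)$, so the sample avoids all blocks $A_j$ with $j>J$. Let $\nu$ be its empirical measure, and put $\theta_j=\nu(A_j)$. Since $\sum_j\theta_jM_j>3/4$, some $j$ satisfies $\theta_jM_j\geqslant2^{-j-1}$.

Let $(u_k)$ be the conditional law of $\nu$ on this block. The coordinate of the mean along $e_{j,k}$ is $\theta_jM_ju_k/j$. Membership in $O$ therefore gives $\sum_ku_k^{1/2}\leqslant(j2^{j+1})^{1/2}$. By Jensen's inequality,
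$$-\sum_ku_k\log u_k\leqslant2\log\sum_ku_k^{1/2}\leqslant\log(j2^{j+1}).$$
The chain rule for relative entropy now yields
$$H(\nu\,|\,\mu)\geqslant\theta_j\big(\log m_j-\log(j2^{j+1})\big)\geqslant1.$$
A given empirical measure $\nu$ occurs with probability at most $e^{-nH(\nu|\mu)}$, and at most $(n+1)^{1+m_1+\dots+m_J}$ of them are possible here. So $\frac1{n_J}\log\mu_{n_J}(O)\leqslant-1+1/J$, and $s\leqslant-1<-\log2$ on $O$. $\square$

### 7.3 On the hypotheses

Completeness cannot be dropped from the equivalence of (a) and (b) in Theorem 3.1.1. The finitely supported sequences form a subspace of $\ell^{1/2}$ that is not locally convex. This subspace is an increasing union of countably many compact convex sets, so every probability on it is convex-tight.

One case is left open. We do not know whether (AV) implies local convexity for a separable F-space outside the three classes of Theorem 3.1.3. By Theorems 3.1.1 and 3.1.2, a counterexample would be a space $X$ on which every law satisfies the weak LDP, while some law on $\mathcal C([0,1];X)$ does not.
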